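# Periodic reunion sums of $N$ vicious walkers: a distribution function for even $N$ and its crossover for large $N$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the normalized reunion sum $\tilde G_N(L)$ of $N$ non-intersecting Brownian motions on a circle of length $L$. Up to a prefactor, it is the partition function of ${\rm U}(N)$ Yang–Mills theory on the sphere. In the right tail $1-\tilde G_N(L)$ has the sign $(-1)^N$, and $\tilde G_N$ has been thought to have no meaning as a distribution function. We prove that for every even $N$ it is one. The random variable is the larger of two lengths attached to a watermelon on the real line: its width, and twice an $N$-walker version of Kolmogorov's statistic. More generally, with a phase $e^{i\theta}$ per unit of winding, the sum is a distribution function if and only if $\cos\theta\le0$. We also prove, for all $N$ and $L$, that the total winding number is distributed as that of $N$ independent bridges with suitable drifts. Finally, for $N\to\infty$, we determine the crossover in the right tail, at which one length takes over from the other. For large odd $N$ the maximum of $\tilde G_N$ lies in this crossover and equals $1+(1+o(1))(\ln N/4N)^{2/3}$.

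## 1 Introduction

Since the work of de Gennes and Fisher [1], non-intersecting paths have served as a basic model of mutually avoiding lines in the plane. Forrester, Majumdar and Schehr [2] related their reunion probabilities on a segment of length $L$ to Yang–Mills theory on the sphere, and hence to the Douglas–Kazakov transition [3]. Schehr, Majumdar, Comtet and Forrester [4] then analysed the three normalized sums $\tilde F_N,\tilde G_N,\tilde E_N$ attached to absorbing, periodic and reflecting boundaries. The periodic one is

$$\tilde G_N(L)=\frac{B_N}{L^{N^2}}\sum_{n\in\mathbb Z^N}\Delta(n)^2e^{-\frac{2\pi^2}{L^2}\sum_jn_j^2},\qquad B_N=\frac{(2\pi)^{N^2-N/2}}{\prod_{j=1}^Nj!},\tag{1}$$

where $\Delta$ is the Vandermonde determinant.

The absorbing sum $\tilde F_N$ is the distribution function of the maximal height $H_N$ of $N$ non-intersecting excursions. According to [4], $\tilde G_N$ has no interpretation of this kind, although it approaches the Tracy–Widom law $\mathcal F_2$ near $L=2\sqrt N$. Building on [5], that paper found that $1-\tilde G_N(L)$ has the sign $(-1)^N$ in the right tail. It also predicted that this oscillating term overtakes the tail of $\mathcal F_2$ when $L-2\sqrt N$ is of order $N^{-1/6}(\ln N)^{2/3}$.

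The sign, however, only excludes odd $N$. Is $\tilde G_N$ a distribution function when $N$ is even? If so, of which random variable, and what happens to that variable at the crossover? We have not found these questions in the literature, and we answer them here.

Two earlier works are closest. Baik and Liu [6] showed that the *average* of (1) over all translates of the lattice $\mathbb Z$ is the distribution function of the width of a watermelon. They also proved that the rescaled width converges in law to $\mathcal F_2$. The averaging removes the oscillating term. Liechty and Wang [7] showed that translating the lattice generates the total winding number, and found its large $N$ law below, at and above the transition. Winding with a drift was studied asymptotically in [8]. Our first two theorems are exact at finite $N$ and concern the individual translates. The third covers the crossover, which lies between the regimes treated in [7].

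The main argument superposes a configuration with its mirror image and reverses level lines. These operations are known in other settings. The reversal is a cluster swap in the sense of Sheffield [9], and weighting non-contractible loops by a cosine is standard for double dimers [10]. Folding a single dimer configuration onto itself appears in [11], and a related reflection argument appears in [12].

Section 2 states the results. Section 3 derives the distribution function, Section 4 treats the winding number, and Section 5 contains the large $N$ analysis. We conclude in Section 6. A continuity lemma is proved in Appendix A.

## 2 Model and main results

**Walkers on the circle.** For $\theta\in\mathbb C$ put $\sigma=\frac{N-1}2+\frac\theta{2\pi}$ and

$$G_N(L,\theta)=\frac{B_N}{L^{N^2}}\sum_{n\in(\mathbb Z+\sigma)^N}\Delta(n)^2e^{-\frac{2\pi^2}{L^2}\sum_jn_j^2}=\sum_{w\in\mathbb Z}P_w(L)\,e^{iw\theta}.\tag{2}$$

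This function is entire, even and $2\pi$-periodic in $\theta$, and positive for real $\theta$. The coefficient $P_w$ is the weight of reunions with total winding number $w$, divided by the weight of reunions on the line (see [7] and Section 3.1). In a reunion the walkers return to their initial set of positions, possibly permuted. Comparing with (1),

$$\tilde G_N(L)=G_N(L,0)\quad(N\text{ odd}),\qquad\tilde G_N(L)=G_N(L,\pi)\quad(N\text{ even}).$$

So for even $N$ the sum (1) counts reunions with the sign $(-1)^w$.

**Walkers on the line.** Let $x_1(\tau)<\dots<x_N(\tau)$ be standard Brownian bridges from $0$ to $0$ on $[0,1]$, conditioned not to intersect. This *watermelon* is the eigenvalue process of a Hermitian Brownian bridge. Its width is $W_N=\max_\tau(x_N-x_1)$, and

$$P_0(L)=\Pr(W_N\le L)\tag{3}$$

by [6, Proposition 1.1]. The mirror image of the watermelon is $\bar x_j=-x_{N+1-j}$. Set

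$$U(x)=\bigcup_{j=1}^N\{(\tau,y):\ \bar x_j(\tau)<y<x_j(\tau)\}.$$

Let $K^+(x)$ be the supremum of the heights $y$ reached by continuous curves in $U(x)$ that start on the axis $y=0$. It is $0$ if there is no such curve. Define

$$K_N=\max\{K^+(x),K^+(\bar x)\},\qquad Y_N=\max\{W_N,\,2K_N\}.$$

In words, shade the open region between $x_j$ and $\bar x_j$ for every $j$. Then $K_N$ is the height of the part of the shading that is connected to the time axis.

**Theorem 1.** *Let $N\ge1$.*

*(a) For all $L>0$, $G_N(L,\pi)=\Pr(Y_N\le L)$. In particular,*

$$\tilde G_N(L)=\Pr(W_N\le L,\ 2K_N\le L)\qquad\text{for even }N.$$

*(b) For real $\theta$, the function $L\mapsto G_N(L,\theta)$ is a distribution function if and only if $\cos\theta\le0$.*

For $N=1$ we have $W_1=0$ and $K_1=\max|x_1|$. Part (a) is then Kolmogorov's formula $\Pr(2K_1\le L)=\sum_w(-1)^we^{-w^2L^2/2}$. Section 3.5 gives consequences for the reflecting model and for large $N$.

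**The winding number.** The total winding number has the law $P_w(L)/G_N(L,0)$. For one walker, $G_1(L,\theta)=\sum_we^{-w^2L^2/2+iw\theta}$.

**Theorem 2.** *For all $N\ge1$ and $L>0$ there are $C>0$ and real numbers $-L/2<b_1<\dots<b_N<L/2$, with $b_{N+1-j}=-b_j$, such that*

$$G_N(L,\theta)=C\prod_{j=1}^NG_1(L,\theta-iLb_j).\tag{4}$$

*Thus the total winding number is distributed as $w_1+\dots+w_N$, where the $w_j$ are independent and $\Pr(w_j=w)\propto e^{-(wL-b_j)^2/2}$.*

Here $w_j$ is the winding number of a single bridge on the circle with drift $b_j$. The essential point is that all zeros in the variable $e^{i\theta}$ are real and negative. Related reality properties are known for periodic dimers and for networks on a cylinder [13].

**The right tail.** Define $t$ by

$$L^2=4N+2^{4/3}N^{1/3}t.$$

Near $L=2\sqrt N$ this is, to leading order, the scaling variable of [4]. With $\mathcal L^{(a)}_j$ the Laguerre polynomials, put

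$$I(u)=(-1)^{N-1}e^{-u/2}\mathcal L^{(1)}_{N-1}(u),\qquad J(u)=\int_u^\infty(u'-u)\,I(u')^2\,du'.$$

We abbreviate $I=I(L^2)$ and $J=J(L^2)$. Let $t_N\sim(\frac12\ln N)^{2/3}$ be the positive root of

$$8\sqrt\pi\,t^{5/4}e^{\frac23t^{3/2}}=(2N)^{1/3}.$$

**Theorem 3.** *(a) There are constants $t_0,N_0$ such that, uniformly in $N\ge N_0$, $t\ge t_0$ and real $\theta$,*

$$G_N(L,\theta)=1-J+2I\cos\theta+O(I^2+J^{3/2}).\tag{5}$$

*(b) Let $t=t_N+z/\sqrt{t_N}$ and $N\to\infty$. Uniformly for bounded $z$ and real $\theta$,*

$$G_N(L,\theta)-1=\Big(\frac{2\ln N}N\Big)^{2/3}\big(e^{-z}\cos\theta-e^{-2z}+o(1)\big),\tag{6}$$

$$\Pr(W_N>L\mid Y_N>L)\to\frac1{1+e^z}.\tag{7}$$

*(c) As $N\to\infty$,*

$$\max_{L>0}G_N(L,0)-1\sim\Big(\frac{\ln N}{4N}\Big)^{2/3},$$

*and every sequence of maximizers satisfies $z\to\ln2$.*

Formula (7) explains the crossover of [4]. On the left of the window a large value of $Y_N$ comes from the width, and on the right it comes from $K_N$. For odd $N$, the same window contains the circumference at which reunion is most likely.

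## 3 Derivation of the formula for the distribution function

### 3.1 Walkers on a lattice cylinder

Fix an even number $T$ of steps and an integer $\ell\ge N+2$. Put $a_j=2j-N-1$ for $1\le j\le N$ and $a_{j+N}=a_j+2\ell$, so that $a_{N+1-j}=-a_j$ for all $j$. A *configuration of winding $w$* is a family $(X_j)_{j\in\mathbb Z}$ of paths on $\{0,\dots,T\}$ with steps $\pm1$ such that

$$X_j<X_{j+1},\qquad X_{j+N}=X_j+2\ell,\qquad X_j(0)=a_j,\qquad X_j(T)=a_{j+w}.$$

Let $Z_\ell(\theta)$ be the sum of $e^{iw\theta}$ over all configurations, for real $\theta$. Let $Z_\infty$ be the number of lattice watermelons, that is, families $X_1<\dots<X_N$ on $\mathbb Z$ with $X_j(0)=X_j(T)=a_j$. Configurations of winding zero are the periodic extensions of watermelons of width less than $2\ell$.

Let $p(y)$ count the walks of $T$ steps with displacement $y$. The Lindström–Gessel–Viennot formula on the cylinder [14, 7] gives

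$$Z_\ell(\theta)=\det_{1\le j,k\le N}\Big[\sum_{m\in\mathbb Z}e^{2\pi im\sigma}p(a_k-a_j+2\ell m)\Big].$$

Indeed, intersecting families cancel by exchange of tails. A surviving family has the permutation sign $(-1)^{(N-1)w}$, which the term $\frac{N-1}2$ in $\sigma$ compensates.

Set $F(\kappa)=\prod_{j<k}\sin^2(\kappa_j-\kappa_k)\prod_j\cos^T\kappa_j$ on $[-\frac\pi2,\frac\pi2)^N$, and $F=0$ elsewhere. Fourier inversion and the Cauchy–Binet formula give

$$\frac{Z_\ell(\theta)}{Z_\infty}=\Big(\frac\pi\ell\Big)^N\sum_{\kappa\in\frac\pi\ell(\mathbb Z+\sigma)^N}F(\kappa)\Big/\int F(\kappa)\,d\kappa.$$

Substitute $\kappa=k/\sqrt T$ and use $|\sin\kappa|\le|\kappa|$ and $\cos\kappa\le e^{-\kappa^2/2}$ on $[-\frac\pi2,\frac\pi2]$. Dominated convergence and Mehta's integral $\int\Delta(k)^2e^{-|k|^2/2}dk=(2\pi)^{N/2}\prod_{j\le N}j!$ yield

$$Z_\ell(\theta)/Z_\infty\to G_N(L,\theta)\qquad\text{as }T\to\infty,\quad 2\ell/\sqrt T\to L,\tag{8}$$

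uniformly in real $\theta$. In particular $P_w\ge0$.

### 3.2 Level lines and their reversal

Consider the sites $(\tau,y)\in\{0,\dots,T\}\times\mathbb Z$ with $y\equiv N+\tau\pmod 2$. The walkers never occupy them. Join $(\tau,y)$ by upward edges to $(\tau\pm1,y+1)$ and $(\tau,y+2)$. This triangulates the strip $[0,T]\times\mathbb R$.

Define $h(\tau,y)=j$ when $X_j(\tau)<y<X_{j+1}(\tau)$. This identifies configurations of winding $w$ with the integer functions $h$ such that

- $h$ increases by $0$ or $1$ along each upward edge, and $h(\tau,y+2\ell)=h(\tau,y)+N$;
- $h(0,\cdot)$ is the function determined by $(a_j)$, and $h(T,\cdot)=h(0,\cdot)-w$.

The mirror configuration has the height function $\bar h(\tau,y)=N-h(\tau,-y)$. The difference $D=\bar h-h$ is even and $2\ell$-periodic in $y$, so it is a function on the cylinder. It changes by at most one along each edge. It equals $0$ at $\tau=0$ and $2w$ at $\tau=T$.

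Extend $D$ linearly to each triangle. Its level sets at half-integers are disjoint simple closed curves through midpoints of edges, which we call *level lines*. Let $\gamma_1,\dots,\gamma_r$ be the non-contractible ones, ordered from $\tau=0$ to $\tau=T$. Let $V_k$ be the region between $\gamma_k$ and $\tau=T$, and let $\eta_k=\pm1$ be the change of $D$ along an edge entering $V_k$.

Contractible curves do not separate consecutive $\gamma_k$ from each other, nor the extreme ones from the boundary. Hence $\gamma_k$ has level $\eta_1+\dots+\eta_{k-1}+\eta_k/2$, and $\sum_k\eta_k=2w$. In particular $r=2m$ is even.

The reflection $y\to-y$ permutes the $\gamma_k$ and preserves their order, so it preserves each $V_k$. Define

$$h'=h+\eta_k\mathbf 1_{V_k},\qquad\text{so that}\qquad D'=D-2\eta_k\mathbf 1_{V_k}.$$

Along an upward edge crossed by $\gamma_k$, the increment of $h'$ is $dh+dD=d\bar h\in\{0,1\}$. Along any other edge it is $dh$. So $h'$ is a configuration. It has the same level lines and the same signs as $h$, except that $\eta_k$ is reversed.

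These maps are commuting involutions. They divide the configurations into classes, and within a class each of the $4^m$ sign sequences occurs exactly once. A class therefore contributes

$$(2\cos\tfrac\theta2)^{2m}=2^m(1+\cos\theta)^m$$

to $Z_\ell(\theta)$.

Call a configuration *balanced* if $\eta_{2k}=-\eta_{2k-1}$ for all $k$. Equivalently, no $\gamma_k$ has level $\pm\frac32$. Each class has exactly $2^m$ balanced members, and they have winding zero. Let $\mathcal B_\ell$ be the set of watermelons of width less than $2\ell$ whose periodic extension is balanced, and let $m_\ell(X)$ be the corresponding value of $m$. With $0^0=1$, we have proved

$$Z_\ell(\theta)=\sum_{X\in\mathcal B_\ell}(1+\cos\theta)^{m_\ell(X)}.\tag{9}$$

### 3.3 Monotonicity in the circumference

Fix a watermelon $X$ of width less than $2\ell$, and write $D_\ell$ for the function $D$ of its periodic extension. Let $\Sigma_\ell$ be the union of the triangles whose vertices all satisfy $0\le y\le\ell$. It has two zigzag sides, and two vertical sides on which $D_\ell=0$.

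The cylinder consists of $\Sigma_\ell$, its mirror image, and two rows of symmetric triangles, which level lines traverse vertically. Therefore the $\gamma_k$ correspond bijectively to the *crossings* of $\Sigma_\ell$, meaning the level arcs that join its zigzag sides. We use the following fact.

$(*)$ *For a half-integer $c>0$, there is a crossing at level $\pm c$ if and only if the zigzag sides are joined in $\Sigma_\ell$ by a curve on which $\pm D_\ell\ge c$.*

A crossing is itself such a curve. Conversely, the component of $\{\pm D_\ell\ge c\}\cap\Sigma_\ell$ containing the curve is a polygonal region that touches both zigzag sides and neither vertical side. Its outer boundary contains a crossing.

From $h(\tau,y)=\sum_{j=1}^N\big(1+\lfloor(y-X_j(\tau))/2\ell\rfloor\big)$ we obtain, at the sites,

$$D_\ell(\tau,y)=\sum_{k\in\mathbb Z}\sum_{j=1}^N\operatorname{sgn}(X_j(\tau))\,\mathbf 1\{|y+2\ell k|<|X_j(\tau)|\}.\tag{10}$$

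Let $D_\infty$ be the part with $k=0$. It is the function $\bar h-h$ of the watermelon on the line.

Take $0\le y\le\ell$. For $k\ne0$, the number $|y+2\ell k|$ is at least $2\ell-y$ and increases with $\ell$. If all $|X_j(\tau)|\le2\ell-y$, only $k=0$ contributes to (10). If some $X_j(\tau)>2\ell-y$, the width condition puts every walker above $-y$. Then all terms of (10) are nonnegative, and $D_\infty(\tau,y)\ge1$. The case $X_j(\tau)<-(2\ell-y)$ is symmetric. Thus, at all sites of $\Sigma_\ell$,

$$\operatorname{sgn}D_{\ell'}=\operatorname{sgn}D_\ell,\qquad|D_{\ell'}|\le|D_\ell|\qquad(\ell\le\ell'\le\infty).\tag{11}$$

No triangle carries values of both signs, so (11) also holds for the interpolated functions. In particular, the level lines at $\pm\frac12$ in $\Sigma_\ell$ do not depend on $\ell'$.

Now let $X\in\mathcal B_\ell$ and $\ell<\ell'<\infty$. A crossing of $\Sigma_{\ell'}$ at level $\pm\frac32$ would contain a curve across $\Sigma_\ell$ on which $\pm D_\ell\ge\frac32$. By $(*)$ this contradicts $X\in\mathcal B_\ell$. So $X\in\mathcal B_{\ell'}$.

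All crossings of $\Sigma_{\ell'}$ then have level $\pm\frac12$, and each begins with its own crossing of $\Sigma_\ell$. Hence $m_{\ell'}(X)\le m_\ell(X)$.

If $\cos\theta\le0$, then $0\le1+\cos\theta\le1$, and (9) gives $Z_\ell(\theta)\le Z_{\ell'}(\theta)$. By (8), $G_N(L,\theta)$ is nondecreasing in $L$. It tends to $1$ as $L\to\infty$, since (2) is a Riemann sum for Mehta's integral. It tends to $0$ as $L\to0$, since for such $\theta$ the point $n=0$ does not contribute to (2). This proves the "if" part of Theorem 1(b).

### 3.4 The continuum limit

Take $\theta=\pi$ in (9). If $m\ge1$, the curve $\gamma_1$ has level $\pm\frac12$. By $(*)$ and (11), $Z_\ell(\pi)$ therefore counts the watermelons of width less than $2\ell$ for which no curve across $\Sigma_\ell$ has $D_\infty\ge\frac12$, and none has $D_\infty\le-\frac12$.

Interpolate $X$ linearly, and write $X+c$ for the result of adding $c$ to every path. A site has $D_\infty\ge1$ exactly when it lies in $U(X)$. The paths have slopes $\pm1$, and two points of one triangle satisfy $|\delta\tau|+|\delta y|\le2$. Hence

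$$U(X-2)\subset\{D_\infty\ge\tfrac12\}\subset U(X+2).$$

A curve across $\Sigma_\ell$ with $D_\infty\ge\frac12$ thus exists if $K^+(X-2)>\ell$. Conversely, such a curve can be extended vertically to the axis, which gives $K^+(X+3)\ge\ell-1$. The same holds for $-D_\infty$ and $\bar X$.

For a uniformly chosen lattice watermelon, $X(T\,\cdot)/\sqrt T$ converges in law to $x$ in the uniform topology (Theorem 2.7 of Gillet [15]). Appendix A shows that $K^+$ is almost surely continuous at $x$, and hence by symmetry at $\bar x$. So $Z_\ell(\pi)/Z_\infty\to\Pr(Y_N\le L)$ whenever $L$ is not an atom of $Y_N$. By (8), Theorem 1(a) holds for these $L$. It holds for all $L$ because $G_N$ is continuous.

### 3.5 A determinantal expression and two consequences

Let $\varphi_j$ be the orthonormal Hermite functions for the weight $e^{-k^2/2}$. For real $\theta$, the Cauchy–Binet and Poisson formulas give

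$$G_N(L,\theta)=\det_{0\le j,j'<N}\Big[\frac{2\pi}L\sum_{k\in\frac{2\pi}L(\mathbb Z+\sigma)}\varphi_j(k)\varphi_{j'}(k)\Big]=\det(1+A),\tag{12}$$

$$A=\sum_{m\ne0}e^{-2\pi im\sigma}A_m,\qquad(A_m)_{jj'}=\int\varphi_j(k)\varphi_{j'}(k)\,e^{imLk}\,dk.$$

Each entry of $A_m$ is $e^{-m^2L^2/2}$ times a polynomial in $mL$. On the diagonal this polynomial is $\mathcal L_j^{(0)}(m^2L^2)$. Since $\sum_{j<N}\mathcal L^{(0)}_j=\mathcal L^{(1)}_{N-1}$,

$$\operatorname{tr}A_m=(-1)^{N-1}I(m^2L^2).\tag{13}$$

For fixed $N$ and $L\to\infty$ it follows that $G_N=1+2I\cos\theta+o(I)$, where $I\sim L^{2N-2}e^{-L^2/2}/(N-1)!$. If $\cos\theta>0$, then $G_N>1$ for large $L$. This completes the proof of Theorem 1. ∎

*The reflecting model.* For $\sigma=0$ the matrix in (12) splits into an odd and an even block. This gives the classical factorization $\tilde G_{2N}(2L)=\tilde F_N(L)\tilde E_N(L)$. Consequently

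$$\tilde E_N(L)=\frac{\Pr(Y_{2N}\le2L)}{\Pr(H_N\le L)},$$

which is an exact finite $N$ form of the limit $\mathcal F_2/\mathcal F_1$ found in [2, 4].

*Connection probabilities.* By (3) and Theorem 1,

$$\Pr(2K_N\le L\mid W_N\le L)=\sum_w(-1)^wP_w/P_0.$$

The asymptotics of [7, Theorem 1.2] therefore become statements about the watermelon on the line. If $4N/L^2=1-(2N)^{-2/3}s$ with $s$ fixed, that theorem gives $P_1/P_0=\frac12(2N)^{-1/3}q(s)+O(1/N)$ and $\sum_{w\ge2}P_w/P_0=O(1/N)$. Here $q$ is the Hastings–McLeod solution of Painlevé II. Hence

$$\Pr(2K_N>L\mid W_N\le L)=(2N)^{-1/3}q(s)+O(1/N).$$

So the amplitude of the oscillating correction in [4] is, to leading order, the conditional probability that the shading connects the axis to the height $L/2$.

## 4 Analysis of the winding number for finite $N$

### 4.1 Quasi-periodicity and the Toda equation

We suppress the argument $L$ and put $\alpha=2\pi^2/L^2$. Consider the Hankel determinants

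$$\mathcal H_N(\zeta)=\det_{0\le j,k<N}\Big[\partial_\zeta^{j+k}\sum_{n\in\mathbb Z}e^{-\alpha n^2+\zeta n}\Big].$$

By the Cauchy–Binet formula,

$$G_N(\theta)=c_Ne^{-N\alpha\sigma^2}\mathcal H_N(-2\alpha\sigma),\qquad c_N=N!\,B_NL^{-N^2}.$$

The function $\mathcal H_N$ has period $2\pi i$, so

$$G_N(\theta+iL^2)=e^{NL^2/2-iN\theta}G_N(\theta).\tag{14}$$

By the argument principle, $G_N$ has exactly $N$ zeros, counted with multiplicity, modulo $2\pi\mathbb Z+iL^2\mathbb Z$. By Hurwitz's theorem they depend continuously on $L$.

Sylvester's identity for Hankel determinants reads $\mathcal H_{N+1}\mathcal H_{N-1}=\mathcal H_N\mathcal H_N''-\mathcal H_N'^2$. Since $c_{N+1}c_{N-1}/c_N^2=2\alpha/N$, it becomes the Toda equation

$$G_{N+1}(\theta+\pi)\,G_{N-1}(\theta+\pi)=G_N(\theta)^2+\frac{L^2}N\big(G_N(\theta)G_N''(\theta)-G_N'(\theta)^2\big),\tag{15}$$

with $G_0=1$.

### 4.2 Location of the zeros

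Since $P_w\ge0$, each $G_N$ is positive on the line $\operatorname{Re}\theta=0$. The left side of (15) is therefore positive on the line $\operatorname{Re}\theta=\pi$. So every zero of $G_N$ on this second line is simple.

The zero set is symmetric under reflection in this line, because the $P_w$ are real. As $L$ varies slightly, a simple zero on the line must stay on it, and a zero off the line stays off it. The number of zeros on the line, modulo $iL^2$, is thus independent of $L$.

We count them for small $L$. By (2), for real $s$, $G_N(\pi+iL^2s)$ is a positive multiple of

$$\sum_{n\in(\mathbb Z+N/2)^N}\Delta(n)^2e^{-\alpha\sum_jn_j^2}\cos\Big(2\pi s\sum_jn_j\Big).$$

As $\alpha\to\infty$, the dominant terms are those in which $\{n_j\}$ is $\{-\frac N2,\dots,\frac N2\}$ with one endpoint removed. They have $\sum_jn_j=\pm\frac N2$. After normalization the sum therefore converges uniformly to $\cos(\pi Ns)$, which changes sign $N$ times in $(0,1)$. All $N$ zeros lie on the line for small $L$, and hence for every $L$.

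As $G_N(\pi)>0$, we can write the zeros as $\pi+i(L^2/2+Lb_j)$ with distinct $b_j\in(-L/2,L/2)$. The set $\{b_j\}$ is symmetric because $G_N$ is even. The product in (4) has the same zeros as $G_N$. It also satisfies (14), since $\sum_jb_j=0$. The quotient is entire and doubly periodic, hence constant, and the constant is positive by evaluation at $\theta=0$. Finally,

$$G_1(\theta-iLb)=e^{b^2/2}\sum_we^{-(wL-b)^2/2+iw\theta}.$$

This proves Theorem 2. ∎

### 4.3 Two inequalities

Convolution preserves log-concavity of sequences, so $(P_w)$ is log-concave. In particular,

$$P_w\le P_0\,(P_1/P_0)^{|w|}.\tag{16}$$

Next, Jacobi's triple product turns (4) into $G_N(\theta)\propto\prod_\lambda(1+\cos\theta/\cosh\lambda)$. Here $\lambda$ runs over the positive numbers with $G_N(\pi+i\lambda)=0$. So $(\ln G_N)''$ is negative at $0$ and positive at $\pi$.

The recurrence coefficients of the discrete Gaussian polynomials used in [4, 5] are $R_N(\alpha)=\mathcal H_{N+1}\mathcal H_{N-1}/\mathcal H_N^2$ at $\zeta=0$. Equation (15) now gives

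$$(-1)^N\Big(R_N(\alpha)-\frac N{2\alpha}\Big)>0\qquad\text{for all }N\ge1,\ \alpha>0.$$

The sign pattern found there asymptotically is thus exact.

## 5 Large $N$ analysis of the right tail

### 5.1 A uniform expansion

Let $\|\cdot\|_2$ be the Hilbert–Schmidt norm. The Brézin–Hikami formula for the GUE form factor [16] states that

$$\|A_m\|_2^2=\int_{m^2L^2}^\infty\rho(u)\,du,\qquad\rho(u)=e^{-u}\sum_{j<N}\mathcal L_j^{(0)}(u)^2.$$

From $(\mathcal L_j^{(0)})'=-\sum_{k<j}\mathcal L_k^{(0)}$ we get $\rho'(u)=-I(u)^2$. Hence

$$\|A_m\|_2^2=J(m^2L^2).\tag{17}$$

Put $\epsilon=(2N)^{-1/3}$ and $u=4Nv$, where $v=1+\epsilon^2t$. Let $\psi(v)=\int_1^v\sqrt{1-1/s}\,ds$. The uniform Airy approximation of Laguerre polynomials [17] gives, uniformly as $N\to\infty$,

$$I(u)\asymp N^{-1/2}v^{-3/4}(v-1)^{-1/4}e^{-2N\psi(v)}\qquad(t\ge1),\tag{18}$$

$$I(u)\sim\tfrac\epsilon2\operatorname{Ai}(t)\quad(1\le t\le\ln^2N),\qquad I(u)=O(\epsilon)\quad(v\ge\tfrac12).\tag{19}$$

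We integrate (19), using (18) to discard the range beyond $\ln^2N$. For $1\le t\le\ln N$ this gives

$$J(u)\sim\mathcal J(t):=\int_t^\infty(s-t)\operatorname{Ai}(s)^2ds.\tag{20}$$

As $t\to\infty$, $\mathcal J(t)\sim\operatorname{Ai}(t)^2/4t$.

The function $s\mapsto\psi(1+s)$ is convex and vanishes at $0$, so it is superadditive. For $v'\ge4v\ge4$ this gives $\psi(v')\ge2\psi(v)+cv'$ with an absolute $c>0$. By (18),

$$I(u')\le C\,I(u)^2e^{-c'u'}\qquad(t\ge1,\ u'\ge4u).$$

By (13) and (17), the terms of $A$ with $|m|\ge2$ therefore have total trace and norm $O(I^2)$. Since $A_{-1}=A_1^*$,

$$\operatorname{tr}A=2I\cos\theta+O(I^2),\qquad\|A\|_2\le2\sqrt J+O(I^2),$$

$$\operatorname{tr}A^2=2J+2\operatorname{Re}\big(e^{-2i\theta}\operatorname{tr}A_1^2\big)+O(I^2).$$

Choose $t_0$ and $N_0$ large. Then $I$ and $J$ are uniformly small for $t\ge t_0$, and $\ln\det(1+A)=\operatorname{tr}A-\frac12\operatorname{tr}A^2+O(\|A\|_2^3)$. Exponentiating,

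$$G_N=1-J+2I\cos\theta-\operatorname{Re}\big(e^{-2i\theta}\operatorname{tr}A_1^2\big)+O(I^2+J^{3/2}).$$

Taking Fourier coefficients gives $P_0=1-J+O(I^2+J^{3/2})$ and $P_1=I+O(I^2+J^{3/2})$. By (16), $\sum_{|w|\ge2}P_w=O(P_1^2)$. Substitution in (2) proves Theorem 3(a).

### 5.2 The crossover regime

Let $r(t)=8\sqrt\pi\,\epsilon\,t^{5/4}e^{\frac23t^{3/2}}$. This function is increasing, $r(t_N)=1$, and $\operatorname{Ai}(t)\sim4t\epsilon/r(t)$ as $t\to\infty$. For $t=t_N+z/\sqrt{t_N}$ with $z$ bounded, $r(t)\sim e^z$. So (19) and (20) give

$$2I\sim4t_N\epsilon^2e^{-z},\qquad J\sim4t_N\epsilon^2e^{-2z}.$$

Since $4t_N\epsilon^2\sim(2\ln N/N)^{2/3}$, formula (6) follows from (5). By (3), averaging (6) over $\theta$ gives $\Pr(W_N>L)$. By Theorem 1, setting $\theta=\pi$ gives $\Pr(Y_N>L)$. Their ratio yields (7), which proves Theorem 3(b).

### 5.3 The maximum

The function $e^{-z}-e^{-2z}$ has its unique maximum $\frac14$ at $z=\ln2$. By (6), it suffices to show that $z$ stays bounded at the maximizers of $G_N(L,0)$. Increase $t_0$ and $N_0$ so that (5) implies

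$$G_N(L,\theta)-1\le3I-J/2\qquad(t\ge t_0,\ \theta\in\mathbb R).\tag{21}$$

Let $M$ be a large constant. For large $N$ we exclude four ranges.

*The range $z\ge M$.* The right side of (18) decreases in $v$. So (21) gives $G_N-1\le Ce^{-M}(\ln N/N)^{2/3}$. For large $M$ this is smaller than the value at $z=\ln2$.

*The range $t\ge t_0$, $z\le-M$.* By (19) and (20), $I/J\le Cr(t)\le2Ce^{-M}$. For large $M$, (21) gives $G_N<1$.

*The range $L^2\ge2N$, $t\le t_0$.* Fix $L$ and $\sigma$, and let $A^{(n)}$ be the upper left $n\times n$ block of $A$. The matrix $1+A$ in (12) is positive definite. The Hadamard–Fischer inequality and $1+a\le e^a$ show that

$$\det(1+A^{(n)})\,e^{-\operatorname{tr}A^{(n)}}$$

is nonincreasing in $n$.

Let $n\le N$ be the largest integer for which $t'=(L^2-4n)/(2^{4/3}n^{1/3})$ is at least $t_0$. Then $n\ge N/3$ and $t'\le t_0+1$. The determinant $\det(1+A^{(n)})$ equals $G_n(L,\theta')$ for some real $\theta'$. By (19)–(21) it is at most $1-\mathcal J(t_0+1)/3$. By (13), (18) and (19), both $\operatorname{tr}A^{(n)}$ and $\operatorname{tr}A$ are $O(\epsilon)$. Hence

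$$G_N\le\big(1-\mathcal J(t_0+1)/3\big)e^{O(\epsilon)}<1.$$

*The range $L^2\le2N$.* Every nonzero term of (2) has $\sum_jn_j^2\ge N(N^2-1)/12$. For $N\ge2$ this gives

$$L\,\partial_L\ln G_N\ge-N^2+\frac{\pi^2N(N^2-1)}{3L^2}>0.$$

So $G_N$ increases on this range, and it is below $1$ by the previous case.

This proves Theorem 3(c). ∎

## 6 Conclusion

The sign $(-1)^N$ in the right tail is the only obstruction to reading $\tilde G_N$ as a distribution function. For even $N$, the sum over windings cancels down to the watermelons on the line with $W_N\le L$ and $2K_N\le L$. The crossover predicted in [4] is the window in which, for large $N$, these two conditions are comparably likely to fail.

Two questions are left open. We have located the maximum of $G_N(L,0)$ for large $N$, but we have not proved that this function is unimodal. We have also not determined the law of $K_N$ alone. In view of the arcs of folded dimers [11], one may expect $K_N/\sqrt N$ to have a non-degenerate limit.

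## Appendix A: Details about the continuity of $K^+$

The functional $K^+$ is defined on all continuous paths in $\mathbb R^N$, and it is nondecreasing in each coordinate. It is lower semicontinuous in the uniform norm, because a compact curve in $U(x)$ remains in $U(x')$ for $x'$ close to $x$. We show that it is almost surely upper semicontinuous at the watermelon $x$. We need two facts.

First, let $\phi(\tau)=\tau(1-\tau)$. By the Cameron–Martin theorem for the matrix bridge, the law of $x+\delta\phi$ tends to that of $x$ in total variation as $\delta\downarrow0$. The decreasing limit of $K^+(x+\delta\phi)$ is at least $K^+(x)$ and has the same law. So the two are almost surely equal.

Second, a Hermitian Brownian motion $\mathbf B$ started at $0$ is negative definite at time $s$ with a positive probability independent of $s$. By Blumenthal's zero–one law, it is almost surely negative definite at arbitrarily small times. The bridge is $(1-\tau)\mathbf B(\tau/(1-\tau))$, and its law is invariant under time reversal. So almost surely $x_N<0$ at times arbitrarily close to $0$ and to $1$.

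Take a path $x$ with both properties, and let $b>K^+(x)$. Choose $\delta>0$ with $K^+(x+\delta\phi)<b$. Choose $0<\tau_1<\tau_2<1$ such that $x_N(\tau_1)<0$, $x_N(\tau_2)<0$, and $x_N<b/2$ outside $[\tau_1,\tau_2]$. Let

$$0<\delta'<\min\Big\{\tfrac b2,\ -x_N(\tau_1),\ -x_N(\tau_2),\ \delta\min_{[\tau_1,\tau_2]}\phi\Big\}.$$

The set $U(x+\delta')$ lies in $\{|y|<x_N(\tau)+\delta'\}$. It therefore misses the lines $\tau=\tau_1$ and $\tau=\tau_2$, and it can reach height $b$ only between them. A curve in it from the axis to height $b$ would stay between these lines. It would then lie in $U(x+\delta\phi)$, which is impossible. Hence $K^+(x')\le K^+(x+\delta')\le b$ whenever $\|x'-x\|_\infty\le\delta'$. ∎
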